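# KOLMOGOROV'S ENTROPY OF SMOOTH PRODUCTS OF ROUGH FACTORS AND THE RANGE OF THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

The multiplicative regression type model with ridge factors and interactions of order $r$ is studied when the product is $q$-smooth but the factors need not be smooth or obey any bound. Its Kolmogorov entropy is shown to have the same order as that of the $q$-smooth functions of $r$ variables. Stone's dimensionality reduction principle holds in $L_v$-distance for $v<2+r/q$ and fails for $v>2+r/q$, whatever the number of variables. Optimal rates are obtained on both sides of this threshold, also for derivatives. When $r=1$ and ridge factors are present the results hold up to logarithms, and a logarithm in the entropy cannot be avoided.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 41A46.

*Key words and phrases.* Multiplicative regression, projection pursuit, Kolmogorov's entropy, dimensionality reduction principle, log-linear models, optimal rates of convergence.

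## 1. Introduction

Independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ are observed, with $X$ in $\mathscr X=[0,1]^d$. Given $X=x$, the response has density $f(y\mid x,\theta(x))$, and the $q$-smooth function $\theta$ is to be estimated. In classical regression the optimal rate in $L_v$-distance, $1\le v<\infty$, is $n^{-q/(2q+d)}$ [Stone (1982)].

According to the dimensionality reduction principle of Stone (1985), $d$ should be replaced by $r$ when $\theta$ is built from functions of at most $r$ variables. This was verified for additive models by Stone (1985, 1994) and Chen (1991). Nicoleris and Yatracos (1997) verified it in $L_1$ for a *multiplicative supermodel*, in which $\theta$ is a product of ridge functions and interactions. They discretize each factor and multiply the results, so each factor has to lie in a fixed ball of $q$-smooth functions. Later work on composite functions also places the smoothness on the components [Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014), Schmidt-Hieber (2020)].

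*Does the principle hold in the multiplicative supermodel when only $\theta$ is smooth?* For sums of interactions there is nothing to ask, since the components can be recovered from $\theta$ by fixing coordinates. Products are different. A uniformly smooth family of products may admit only factorizations with exponentially large factors (Example 2.1), and nearly parallel ridge factors may cancel to any order of magnitude.

The closest results concern densities, the $L_1$-distance and smoothness at most 1. They hold up to logarithms and do not allow ridge factors. Chhor, Klopp and Tsybakov (2024) obtain the one-dimensional rate for a bivariate Hölder density that is a finite sum of products of arbitrary univariate functions. For Lipschitz densities that are Markov with respect to a graph, Vandermeulen, Tai and Aragam (2024b) obtain the rate of the largest clique under a positivity assumption. Without positivity, their bound [Vandermeulen, Tai and Aragam (2024a)] involves a graph parameter that can be much larger.

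In this paper the sup-norm $\varepsilon$-entropy of the enlarged model is shown to be of exact order $\varepsilon^{-r/q}$, for every $q>0$ and with no condition on the directions. The optimal $L_v$-rate is

$$
n^{-q/(2q+r)}\quad\text{if } 1\le v<2+\frac rq,
\qquad
n^{-\{q+(d-r)/v\}/(2q+d)}\quad\text{if } 2+\frac rq<v<\infty .
$$

Thus the principle always holds in $L_1$ and $L_2$, and it breaks down at an index that does not depend on $d$. Changes of rate with $v$ are familiar for spatially inhomogeneous Besov classes, where the second rate carries a logarithm [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. Here the change occurs inside a Hölder class, and there is no logarithm.

Two cases are settled only up to logarithmic factors. One is the threshold itself, where the exact rate is obtained in weak $L_v$ only. The other is $r=1$ in the presence of ridge factors.

## 2. The model, the assumptions and related methods

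Let $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. Let $G$ be a compact interval containing 0 and a positive number. The space $\Theta_{q,d}$ consists of the $p$ times differentiable functions from $\mathscr X$ to $G$ whose derivatives of order $p$ satisfy a Hölder condition with exponent $\alpha$ and constant $L$. A mixed derivative is written $\theta^{(s)}$, and $[s]$ is its order.

**DEFINITION 2.1.** Fix $1\le r<d$ and $K\ge0$. The model $\mathscr M$ consists of all $\theta\in\Theta_{q,d}$ that can be written as

$$
\theta(x)=\prod_{j=1}^K\phi_j(b_j^Tx)\prod_{S\subset\{1,\dots,d\},\ \#S=r}\psi_S(x_S),
$$

with unit vectors $b_j$ and real-valued factors. The factors are arbitrary if $K=0$ and merely continuous if $K\ge1$. The case $r=1$, $K\ge1$ is called *exceptional*.

Factors may be constant, vanish or change sign. For suitable $L$ and $G$, the model contains the multiplicative supermodel of Nicoleris and Yatracos (1997).

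**EXAMPLE 2.1.** For small $c$ and all $m\ge1$, the function $cm^{-q}\exp\{-m^2(x_1+x_2-x_3)^2\}$ is in $\Theta_{q,3}$ and is a product of three functions of two coordinates. Suppose that the factors in some such representation are bounded by $B$. Each pair of coordinates of the point $(\frac14,\frac14,\frac34)$ also belongs to a point of the plane $x_1+x_2=x_3$. Hence each factor has modulus at least $cm^{-q}B^{-2}$ at $(\frac14,\frac14,\frac34)$, and $B^6\ge c^2m^{-2q}e^{m^2/16}$.

Kolmogorov's entropy $H(\varepsilon)$ of $\mathscr M$ is the logarithm of the smallest cardinality of an $\varepsilon$-dense subset in sup-norm. The entropy of $\Theta_{q,r}$ is of order $\varepsilon^{-r/q}$ [Kolmogorov and Tikhomirov (1959)]. Below, $c$ and $C$ are positive constants that depend only on the fixed parameters, $\sim$ means equality of order, and $|A|$ is the Lebesgue measure of $A$.

The assumptions are those of Nicoleris and Yatracos (1997). They hold for all $x\in\mathscr X$ and $t,t'\in G$.

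- **(A1)** $c_1|t-t'|\le\int|f(y\mid x,t)-f(y\mid x,t')|\,dy\le c_2|t-t'|$.
- **(A2)** The jointly measurable function $f$ is known.
- **(A3)** The density of $X$ is bounded away from 0 and infinity.
- **(A4)** The Kullback information between $f(\cdot\mid x,t)$ and $f(\cdot\mid x,t')$ is at most $C(t-t')^2$.

All four hold for normal errors. Assumption (A4) is used only for lower bounds.

Several known ideas enter the proofs. A threshold set is determined by the sum of its points [Chow (1961)]. A polyhedron with sparse integer constraints has few faces, as Graham, Yao and Yao (1980) showed for the triangle inequalities. Lemma 3.1 adapts these two facts. Removing ridge functions by differentiation is standard [Diaconis and Shahshahani (1984), Buhmann and Pinkus (1999)]; here it has to be done uniformly in the directions. The estimate is built from pairwise tests, as in Le Cam (1973) and Birgé (1983), and the tests use the separating sets of Yatracos (1985).

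At *level* $k$, partition $\mathscr X$ into $2^{kd}$ equal *cubes* $I$, and put $\lambda_k=2^{-kq}$ and $\|h\|_I=\sup_I|h|$. Divide each cube into $\nu^d$ equal *cells*, with $\nu$ as in the next lemma. The centers of the cells are the *nodes*. Proofs are given in the Appendix.

**LEMMA 2.1.** *There are constants $c_0\in(0,1)$, $C_0\ge1$ and an integer $\nu\ge2$ with the following properties. Here $I$ is any cube of level $k$, and $h$ is any element of $\Theta_{q,d}$ or difference of two elements.*

(a) *On $I$, $h$ is within $C_0\lambda_k$ of a polynomial of degree at most $p$.*

(b) *$\|h^{(s)}\|_I\le C2^{k[s]}(\|h\|_I+\lambda_k)$ for $[s]\le p$.*

(c) *For any four such functions, $I$ has a cell on which each of them satisfies $|h|\ge c_0\|h\|_I-C_0\lambda_k$.*

## 3. Some results for log-linear vectors

Let $\mathscr N$ be a finite set. To each $x\in\mathscr N$ attach a vector $a(x)\in\{0,1\}^D$ with exactly $\kappa$ ones, a vector $a'(x)\in\{0,\dots,W\}^{D'}$ and a sign $\chi(x)\in\{-1,0,1\}$. Here $W\ge1$, and $D'=0$ is allowed. Let $\mathscr L$ be the linear space of functions $\ell(x)=g^Ta(x)+g'^Ta'(x)$ with real coefficients. The corresponding *log-linear family* $\mathscr Z$ consists of the vectors

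$$
z_x=\chi(x)(-1)^{\omega^Ta(x)}e^{\ell(x)},\qquad \omega\in\{0,1\}^D,\quad \ell\in\mathscr L .
$$

Put $J'=D'\log\{3W(\#\mathscr N+D')\}$ and $\Sigma(F)=\sum_{x\in F}(a(x),a'(x))$. Since $\binom{D+j}{j}\le(1+e^{-y})^{D+j}e^{yj}$, the number of values of $\Sigma(F)$ with $\#F\le t$ is at most

$$
\binom{D+\kappa t}{\kappa t}e^{J'}\le\exp\{De^{-y}+2\kappa yt+J'\}\qquad\text{for every }y\ge1. \tag{3.1}
$$

**LEMMA 3.1.** *Fix $R\subset\mathscr N$ and real numbers $t_x$, $x\in R$.*

(a) *A set of the form $F=\{x\in R:\ell(x)>t_x\}$, $\ell\in\mathscr L$, is determined by $\Sigma(F)$.*

(b) *Consider the sets $F=\{x\in R:\ell(x)=t_x\}$, where $\ell\in\mathscr L$ and $\ell(x)\le t_x$ on $R$. Let $F_0\subset F$ index a basis of the span of the vectors $(a(x),a'(x))$, $x\in F$. Then $F$ is determined by $\Sigma(F_0)$.*

The first part of the next proposition will give the entropy. The second part will remove the logarithm from the rate above the threshold.

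**PROPOSITION 3.1.** *Fix $R\subset\mathscr N$, a real vector $z^0$ and $\lambda>0$.*

(a) *For $T\ge1$, the set $\{z\in\mathscr Z:\max_R|z-z^0|\le T\lambda\}$ is a union of at most $\exp\{C(T,\kappa)(D+J')\}$ sets of diameter at most $\lambda$ in the maximum distance on $R$.*

(b) *There is a family $\mathscr F$ of subsets of $R$ such that, for each $z\in\mathscr Z$, some $F\in\mathscr F$ satisfies*

$$
\{x\in R:|z_x-z^0_x|>3\lambda\}\subset F\subset\{x\in R:|z_x-z^0_x|>\lambda\}.
$$

*For all $t$ and all $y\ge1$, at most $\exp\{3De^{-y}+6\kappa yt+2J'\}$ members of $\mathscr F$ have $t$ or fewer elements.*

## 4. Discretization

In this section $k$ is any sufficiently large level, $\lambda=\lambda_k$, $N=\nu2^k$, and $\mathscr N$ is the set of nodes. The vector $a(x)$ records the $\kappa=\binom dr$ projections $x_S$ of the node $x$, so that $D=D_k=\kappa N^r$. Put

$$
J=J_k=0\quad\text{if }K=0,\qquad J=J_k=N(\log N)^{d+2}\quad\text{if }K\ge1 .
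$$

A ridge factor can take $N^d$ different values at the nodes. For this reason the values of $\theta$ are replaced by local geometric means. Call a node *live* for $\theta$ if $|\theta|\ge2\lambda$ throughout its cell.

**LEMMA 4.1.** *There are a probability measure $\mu$ on $[-1/(4N),1/(4N)]^d$ and at most $e^{CJ}$ log-linear families, each with $J'\le CJ$, with the following property. To every $\theta\in\mathscr M$ one can assign a continuous $\vartheta>0$ with $\|\vartheta-|\theta|\|_\infty\le\lambda$, and a vector $z(\theta)$ in one of the families, such that*

$$
|z_x(\theta)|\le\Gamma_x+\lambda\ \text{ at all nodes},\qquad |z_x(\theta)-\Gamma_x\operatorname{sgn}\theta(x)|\le\lambda\ \text{ at live nodes},
$$

*where $\Gamma_x=\exp\int\log\vartheta(x+u)\,\mu(du)$.*

Let $R(\theta_0)$ be the set of nodes on whose cell $|\theta_0|\ge c_0\|\theta_0\|_I-C_0\lambda$, where $I$ is the cube containing the node.

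**LEMMA 4.2.** *There is a constant $C_1\ge1$ such that, for all $\theta_0,\theta,\theta'\in\mathscr M$ and every cube $I$,*

$$
\|\theta-\theta'\|_I\le C_1\Big(\lambda+\max_{R(\theta_0)\cap I}|z(\theta)-z(\theta')|\Big), \tag{4.1}
$$

$$
\max_{R(\theta_0)\cap I}|z(\theta)-z(\theta_0)|\le C_1\big(\lambda+\|\theta-\theta_0\|_I\big). \tag{4.2}
$$

**THEOREM 4.1.** *Outside the exceptional case, $H(\varepsilon)\sim\varepsilon^{-r/q}$ as $\varepsilon\to0$. In the exceptional case,*

$$
c\,\varepsilon^{-1/q}\log(1/\varepsilon)\le H(\varepsilon)\le C\varepsilon^{-1/q}\{\log(1/\varepsilon)\}^{d+2}.
$$

It will also be necessary to count the places where an element of the model can differ from a given one. Let $B_k(h,T)$ be the set of cubes of level $k$ with $\|h\|_I>T\lambda_k$.

**PROPOSITION 4.1.** *There is a constant $C_2$ with the following property. For each $\theta_0\in\mathscr M$ there is a family $\mathscr E$ of sets of cubes such that, for every $\theta\in\mathscr M$, some $E\in\mathscr E$ satisfies*

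$$
B_k(\theta-\theta_0,C_2)\subset E\subset B_k(\theta-\theta_0,1).
$$

*For all $t$ and all $y\ge1$, at most $\exp\{C(D_ke^{-y}+yt+J_k)\}$ members of $\mathscr E$ have $t$ or fewer cubes.*

## 5. The estimate and its rates of convergence

For $\rho,\rho'\in\Theta_{q,d}$ let $\zeta(x,y)=\operatorname{sgn}\{f(y\mid x,\rho(x))-f(y\mid x,\rho'(x))\}$. Say that $\rho$ *beats* $\rho'$ on $A\subset\mathscr X$ if

$$
\sum_{i:X_i\in A}\Big[\zeta(X_i,Y_i)-\frac12\int\zeta(X_i,y)\{f(y\mid X_i,\rho(X_i))+f(y\mid X_i,\rho'(X_i))\}\,dy\Big]>0. \tag{5.1}
$$

Two functions cannot beat each other on the same set.

**LEMMA 5.1.** *Assume (A1)–(A3), let $\theta$ be the true function and put $c_3=c_1/(4c_2)$. Let $A_1,\dots,A_t$ be disjoint, and suppose that $|\rho_j-\rho_j'|\ge\Delta_j$ and $|\rho_j-\theta|\le c_3\Delta_j$ on $A_j$. Then*

$$
P[\text{for no $j$ does $\rho_j$ beat $\rho_j'$ on }A_j]\le\exp\Big\{-cn\sum_j\Delta_j^2|A_j|\Big\}.
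$$

Choose a large constant $M$, and then a large constant $\sigma^*$. Put $\sigma_k=n2^{-k(2q+d)}$. Let $k_0,k_1,k_2$ be the largest integers with

$$
\sigma_{k_0}\ge\sigma^*\log n,\qquad \sigma_{k_1}\ge\sigma^*,\qquad 2^{k_2(2q+r)}\le n .
$$

For large $n$, $k_0\le k_1\le k_2$. Let $\mathscr M_k$ be a smallest $\lambda_k$-dense subset of $\mathscr M$, and let $\pi_k\rho$ be a nearest point to $\rho$ in it. For a cube $I$ of level $k$, let $\Theta_I$ be a maximal $3C_0\lambda_k$-separated subset of $\Theta_{q,d}$ in $\|\cdot\|_I$, and let $\pi_I\rho$ be a nearest point to $\rho$ in it.

Say that $\rho$ is *rejected on $I$* if there is $\rho'\in\Theta_I$ with $\Delta=\|\pi_I\rho-\rho'\|_I\ge M\lambda_k$ such that $\pi_I\rho$ does not beat $\rho'$ on $\{x\in I:|\pi_I\rho-\rho'|\ge c_0\Delta/2\}$. Let $\mathscr R_k(\rho)$ be the set of cubes of level $k$ on which $\rho$ is rejected.

**DEFINITION 5.1.** An element $\rho\in\mathscr M_{k_2}$ is *acceptable* if it satisfies the following three conditions.

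(i) For $k_0\le k\le k_2$ and $\rho'\in\mathscr M_k$, the function $\pi_k\rho$ beats $\rho'$ on $A=\{|\pi_k\rho-\rho'|>M\lambda_k\}$ whenever $|A|\ge\{H(\lambda_k)+\log n\}/(n\lambda_k^2)$.

(ii) $\mathscr R_{k_0}(\rho)$ is empty.

(iii) For $k_0\le k\le k_1$ and $\rho'\in\mathscr M_{k_2}$,

$$
\#\{\mathscr R_k(\rho)\cap B_k(\rho-\rho',2M)\}\le\sigma_k^{-1/2}\,\#B_k(\rho-\rho',1)+t_k,
$$

where $t_k=D_k\exp(-\sigma_k^{1/4})+J_k+\log n$.

The estimate $\hat\theta_n$ is the first acceptable element of $\mathscr M_{k_2}$ in a fixed ordering, or the first element if none is acceptable.

**LEMMA 5.2.** *Under (A1)–(A3), $\pi_{k_2}\theta$ is acceptable with probability at least $1-C/n$, uniformly in $\theta\in\mathscr M$.*

For $0\le[s]\le p$ put $u=q-[s]$, $v^*=(2q+r)/u$ and

$$
\delta_n=\begin{cases}
n^{-u/(2q+r)},&1\le v\le v^*,\\
n^{-\{u+(d-r)/v\}/(2q+d)},&v^*<v<\infty,\\
(n^{-1}\log n)^{u/(2q+d)},&v=\infty .
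\end{cases}
$$

**THEOREM 5.1.** *The following statements hold for large $n$, with constants that may depend on $v$.*

(a) *Assume (A1)–(A3). Outside the exceptional case,*

$$
\sup_{\theta\in\mathscr M}E\|\hat\theta_n^{(s)}-\theta^{(s)}\|_v\le C\delta_n\qquad\text{for }v\ne v^* .
$$

*For $v=v^*$ this bound holds in the weak norm $\sup_{t>0}t\,|\{|h|>t\}|^{1/v}$, and it holds in $L_v$ with an additional factor $(\log n)^{1/v}$. In the exceptional case all these bounds hold up to a power of $\log n$.*

(b) *Assume (A3) and (A4). For $1\le v\le\infty$, every estimate $T_n$ satisfies*

$$
\sup_{\theta\in\mathscr M}E\|T_n-\theta^{(s)}\|_v\ge c\delta_n .
$$

*For $v=v^*$ this is also true in the weak norm.*

The estimate depends on neither $v$ nor $s$. A comparison of exponents at $s=0$ answers the question of the Introduction.

**COROLLARY 5.1.** *Under (A1)–(A4), the rate $n^{-q/(2q+r)}$ is attainable over $\mathscr M$ in $L_v$ when $v<2+r/q$, up to logarithms in the exceptional case. When $v>2+r/q$, every estimate is slower by a power of $n$.*

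**REMARK 5.1.** Nicoleris and Yatracos (1997) give the upper rate $n^{-(q-[s])/(2q+r)}$ for derivatives in $L_1$. By Theorem 5.1, outside the exceptional case this rate survives without smooth factors. It is optimal in $\mathscr M$ for every mixed derivative of order at most $p$, and it extends to all $v<(2q+r)/(q-[s])$.

**REMARK 5.2.** The smoothness $q$ is taken as known, and no claim is made that $\hat\theta_n$ can be computed efficiently.

## APPENDIX

**PROOF OF LEMMA 2.1.** Part (a) is Taylor's formula. Part (b) follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $p$, after rescaling $I$ to the unit cube.

For (c), take four such polynomials of sup-norm 1 on the unit cube. By compactness their product has sup-norm at least $2c_0$, for some $c_0>0$. So at some point all four have modulus at least $2c_0$. Their gradients are bounded, so for large $\nu$ all four have modulus at least $c_0$ on the cell containing that point. Apply this to the nonzero Taylor polynomials, normalized, and enlarge $C_0$. □

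**PROOF OF LEMMA 3.1.** Let $F,F'$ correspond to $\ell,\ell'$.

(a) If $\Sigma(F)=\Sigma(F')$, then $\sum_{F\setminus F'}(\ell-\ell')=\sum_{F'\setminus F}(\ell-\ell')$. The terms on the left are positive and those on the right are negative. Both sums are therefore empty.

(b) If $\Sigma(F_0)=\Sigma(F_0')$, then $\sum_{F_0}(\ell-\ell')=\sum_{F_0'}(\ell-\ell')$. The terms on the left are nonnegative and those on the right are nonpositive, so all vanish. By linearity $\ell=\ell'$ on $F\cup F'$. Hence $F=F'$. □

**PROOF OF PROPOSITION 3.1.** The space $\mathscr L$ contains the constants, so we may take $\lambda=1$.

(a) Fix $\omega$, which can be done in $2^D$ ways, and discard the points with $\chi(x)=0$. It remains to approximate $e^\ell$.

Consider first the points of $R$ with $|z^0_x|\ge2T$. Put $U_x=|z_x^0|\{\ell(x)-\log|z_x^0|\}$. Then $|U_x|\le2T$, and $|z_x-z_x'|\le\frac32|U_x-U_x'|$ for any two vectors under consideration. The vectors $U$ lie in an affine space of dimension at most $D+D'$. By comparison of volumes, they split into $(CT)^{D+D'}$ sets of diameter at most $\frac12$.

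At the other points of $R$, $\ell\le\log3T$. Let $\delta=1/\{6T(\kappa+1)\}$. Round $g$ to multiples of $\delta$, and $g'$, if present, to multiples of $\delta/(WD')$. The resulting $\tilde\ell\in\mathscr L$ is within $1/(6T)$ of $\ell$. Fix the residues modulo $\delta$ of the rounded $g'$, in at most $e^{J'}$ ways. This fixes $\tilde\ell(x)$ modulo $\delta$. Let $t_x$ be the number in that residue class which lies in $[\log3T+1,\log3T+1+\delta)$. Define the layers

$$
F_j=\{x:\tilde\ell(x)=t_x-j\delta\},\qquad 0\le j\le\lceil(\log3T+3)/\delta\rceil .
$$

Outside $F_0\cup\dots\cup F_{j-1}$ we have $\tilde\ell(x)\le t_x-j\delta$. By Lemma 3.1(b), and by (3.1) with $t=D+D'$, there are at most $\exp\{C(D+J')\}$ choices of $F_j$ given the earlier layers. The number of layers depends only on $T$ and $\kappa$.

Suppose that $\ell$ and $\ell'$ have the same layers. On the layers, $|\ell-\ell'|\le1/(3T)$. Off the layers, $\ell\le0$ and $\ell'\le0$. In both cases $|e^\ell-e^{\ell'}|\le1$.

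(b) Let $F$ be the union of the following subsets of $R$:

$$
F_1=\{|z|>|z^0|+1\},\qquad F_2=\{|z|<|z^0|-1\},\qquad F_3=\{|z^0|>1,\ zz^0<0\}.
$$

Then $|z-z^0|>1$ on $F$ and $|z-z^0|\le3$ on $R\setminus F$. Apart from a fixed part on which $\chi=0$, the sets $F_1$ and $F_2$ are threshold sets of $\ell$ and $-\ell$. They are counted by Lemma 3.1(a) and (3.1).

On the fixed set $\{|z^0|>1,\chi\ne0\}$, the indicator of $F_3$ equals $\omega^Ta(x)$ plus a fixed function, modulo 2. Choose at most $D$ points of this set whose vectors $a(x)$ span those of the others modulo 2. Then $F_3$ is determined by its intersection with these points. This leaves at most $\sum_{i\le t}\binom Di\le\binom{D+t}{t}$ choices with $\#F_3\le t$. Multiply the three counts. □

**PROOF OF LEMMA 4.1.** Suppose first that $K=0$. Take $\mu$ concentrated at 0, $\vartheta=|\theta|+\lambda/2$, $D'=0$ and $\chi=1$. Replace the zero values of the factors at the projections of nodes by a sufficiently small positive number. The product is then a vector $z\in\mathscr Z$ within $\lambda/2$ of $\theta$ at the nodes.

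Let $K\ge1$. Approximate the moduli of the factors by positive $C^\infty$ functions defined on the whole space, so closely that their product $\vartheta$ is within $\lambda$ of $|\theta|$ on $\mathscr X$. Constants $A_0,A_1,A_2$ will be chosen in this order. Let $m=\lceil A_2\log N\rceil$, and let $\mu$ be the law of a sum of $m$ independent vectors uniform on $[-1/(4mN),1/(4mN)]^d$. Then

$$
w(x):=\int\log\vartheta(x+u)\,\mu(du)=\sum_SH_S(x_S)+\sum_jh_j(b_j^Tx)
$$

with smooth $H_S$ and $h_j$.

On the cell of a live node $y$, $|\log\vartheta|\le C\log N$. Let $O_y$ be the ball of radius $1/(4N)$ about $y$, and put $\Lambda=4dmN$. Let each differentiation fall on a different uniform density. This shows that on $O_y$ all derivatives of $w$ of order $i\le m$ in unit directions are bounded by

$$
C(\log N)\Lambda^i. \tag{A.1}
$$

*Step 1. Clusters of directions.* Consider the numbers $|b_i\pm b_j|$ and the moduli of the coordinates of the $b_j$. There are boundedly many of them. Hence, for some bounded integer $l\ge0$, none lies in $[\tau,\eta)$, where

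$$
\eta=N^{-A_1^l},\qquad\tau=\eta^{A_1}.
$$

Since $2\tau<\eta$, the relation $\min|b_i\pm b_j|<\tau$ is an equivalence relation. Call its classes *clusters*. After changes of sign, the vectors of a cluster are within $\tau$ of each other.

Take one member of a cluster, set its coordinates of modulus less than $\tau$ equal to zero, round the others to multiples of $\tau$, and normalize. Call the result $b$ the *axis* of the cluster, and let $T$ be its support. There are at most $N^C$ possible axes. Every $b_j$ in the cluster is within $C\tau$ of $b$, and its coordinates in $T$ have modulus at least $\eta/2$.

For each cluster, partition $\mathscr X$ into $O(N)$ *slabs*, on each of which $b^Tx$ ranges over an interval of length at most $1/(50dN)$. In each slab that contains a live node, select one.

*Step 2. Isolating a cluster.* Number the members of one cluster $1,\dots,K'$, and put $U(x)=\sum_{j\le K'}h_j(b_j^Tx)$. Fix a selected node $y$. Fix also a set $V$ of coordinates, disjoint from $T$, with $\#T+\#V>r$. Write $\partial_V$ for one differentiation in each coordinate of $V$.

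For $i>K'$, let $v_i$ be the normalized component of $b_1$ orthogonal to $b_i$. Then $|v_i^Tb_j|\ge\eta/2$ for $j\le K'$. The operator $\mathscr D=\partial_T\prod_{i>K'}\partial_{v_i}$ has order $i_0\le d+K$. Since $\mathscr D\partial_V$ annihilates all the $H_S$ and all the other clusters,

$$
\mathscr D\partial_VU=\mathscr D\partial_Vw .
$$

For $j\le K'$, $\mathscr D$ maps $h(b_j^Tx)$ to $\gamma_jh^{(i_0)}(b_j^Tx)$, with $|\gamma_j|\ge(\eta/2)^{i_0}$. Therefore, for every unit vector $\xi$,

$$
\prod_{j\le K'}\big\{\partial_\xi^{i_0}-(\xi^Tb_j)^{i_0}\gamma_j^{-1}\mathscr D\big\}\,\partial_VU=0 .
$$

In the expanded product, every term except $\partial_\xi^{i_0K'}$ contains $\mathscr D$. So $\partial_\xi^{i_0K'}\partial_VU$ is a linear combination of derivatives of $\partial_Vw$ of order $i_0K'$, with coefficients at most $C\eta^{-i_0K'}$. By polarization the same holds for every derivative of $\partial_VU$ of this order.

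Let $F$ be $\partial_VU$ minus its Taylor polynomial of degree $i_0K'-1$ at $y$. It is still a sum of ridge functions with directions $b_1,\dots,b_{K'}$. For large $N$, $\Lambda\le\eta^{-2}$. Use (A.1), and integrate from $y$ for the orders below $i_0K'$. It follows that on $O_y$ the derivatives of $F$ of order $i\le m-d$ are bounded by

$$
\eta^{-A_0}\Lambda^i,\qquad A_0=3K(d+K)+2d+1. \tag{A.2}
$$

*Step 3. Propagation along the slab.* Write a point of the slab of $y$ as $x=y+tb+x^\perp$, with $x^\perp$ orthogonal to $b$. Then $|t|\le1/(50dN)$ and $|x^\perp|\le\sqrt d$. The function $F_0(t_1,t_2)=F(y+t_1b+t_2x^\perp)$ is a sum of functions of $t_1+\epsilon_jt_2$, where

$$
\epsilon_j=b_j^Tx^\perp/b_j^Tb=O(\tau).
$$

Put $F_j=(\partial_2-\epsilon_j\partial_1)F_{j-1}$. Then $F_{K'}=0$, and

$$
F_{j-1}(t_1,t_2)=F_{j-1}(t_1+\epsilon_jt_2,0)+\int_0^{t_2}F_j\big(t_1+\epsilon_j(t_2-t'),t'\big)\,dt' .
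$$

Iteration expresses $F(x)=F_0(t,1)$ as a sum over $0\le j<K'$. The $j$th term is $1/j!$ times an average of values $F_j(t',0)$ with $|t'-t|\le C\tau$. These values involve $F$ only on $O_y$, so (A.2) gives

$$
F(x)=\sum_{j<K'}\frac1{j!}(\partial_{x^\perp}^jF)(y+tb)+O(\tau\eta^{-A_0}\Lambda^K).
$$

Expand each term in $t$ up to degree $m'-1$, where $m'=m-d-K\ge m/2$. We have

$$
(\Lambda|t|)^{m'}/m'!\le(3\Lambda|t|/m')^{m'}\le2^{-m'} .
$$

Thus, on the whole slab, $F$ is within $C\eta^{-A_0-2K}(\tau+2^{-m'})$ of a polynomial in $x$ of degree at most $m$. The same is true of $\partial_VU$. Take $A_1=A_0+2K+q+2$, and then $A_2$ so large that $2^{-m'}\le\tau$ for all possible $\tau$. The error is then $O(N^{-q-2})$.

*Step 4. The log-linear family.* The fundamental theorem of calculus, applied in each coordinate outside $T$, gives

$$
U(x)=\sum_{V\subset T^c}\int_{y_V}^{x_V}\partial_VU(x_T,u_V,y_{T^c\setminus V})\,du_V .
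$$

All arguments stay in the slab, because $b^Tx$ depends only on $x_T$. A term with $\#T+\#V\le r$ is a function of at most $r$ coordinates, and it remains so when multiplied by the indicator of the slab. By Step 3, every other term is within $O(N^{-q-2})$ of a polynomial of degree at most $m+d$.

Let $a'(x)$ list the monomials in $2Nx$ of degree at most $m+d$, multiplied by the indicators of the slabs of all the clusters. These are integers at the nodes. We have $D'\le CN(\log N)^d$ and $\log W\le C(\log N)^2$, so $J'\le CJ$. By the preceding paragraph, some $\ell\in\mathscr L$ satisfies $|\ell-w|\le CN^{-q-2}$ at each node all of whose slabs contain a live node.

Give the sign 0 to a slab that has no live node. Give any other slab the sign of $\prod_j\phi_j(b_j^Ty)$, where $y$ is its selected node and $j$ runs over its cluster. Let $\chi(x)$ be the product of the signs of the slabs containing $x$, and let $\omega$ record the signs of the $\psi_S$.

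Since $y$ is live, the continuous function $\phi_j$ has no zero within $1/(2N)$ of $b_j^Ty$. For $j$ in the cluster, $\phi_j(b_j^Tx)$ therefore has constant sign on the slab. Hence $z=\chi(-1)^{\omega^Ta}e^\ell$ has the sign of $\theta$ at live nodes. Since $\Gamma_x=e^{w(x)}\le C$, the two required inequalities follow. The family is specified by the axes and the signs of the slabs, in at most $N^C3^{CN}\le e^{CJ}$ ways. □

**PROOF OF LEMMA 4.2.** Note that $|z_x(\theta)|\le\|\theta\|_I+2\lambda$ for every node $x\in I$.

For (4.1), put $\Delta=\|\theta-\theta'\|_I$. We may assume that $\Delta/\lambda$ is large and that $\|\theta'\|_I\ge\Delta/2$. Apply Lemma 2.1(c) to $\theta_0$, $\theta$, $\theta'$ and $\theta-\theta'$. The center $x$ of the resulting cell is in $R(\theta_0)$ and is live for $\theta'$, with $|z_x(\theta')|\ge c_0\Delta/2-C\lambda$. There are three cases.

- If $x$ is not live for $\theta$, then $\|\theta\|_I\le C\lambda$, and so $|z_x(\theta)|\le C\lambda$.
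- If $x$ is live for both functions and their signs differ, then $|z_x(\theta)-z_x(\theta')|\ge\Gamma_x+\Gamma_x'-2\lambda$.
- If $x$ is live for both and their signs agree, then one of $\vartheta,\vartheta'$ exceeds the other by at least $c_0\Delta-(C_0+2)\lambda$ throughout the cell. Geometric means are superadditive, so $\Gamma_x$ and $\Gamma_x'$ differ by at least this amount.

In each case $|z_x(\theta)-z_x(\theta')|\ge c_0\Delta/2-C\lambda$.

For (4.2), let $x\in R(\theta_0)\cap I$, $A=\|\theta_0\|_I$ and $\Delta=\|\theta-\theta_0\|_I$. If $c_0A\le4\{\Delta+(C_0+2)\lambda\}$, then both $z_x(\theta)$ and $z_x(\theta_0)$ are $O(\Delta+\lambda)$. Otherwise $x$ is live for both functions, their signs agree, and $\vartheta,\vartheta_0$ take values in $[c_0A/2,2A]$ on the cell. Their logarithms differ there by at most $2(\Delta+2\lambda)/(c_0A)$. Their geometric means therefore differ by at most $4(\Delta+2\lambda)/c_0$. □

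**PROOF OF THEOREM 4.1.** Take a subset of $\mathscr M$ of diameter at most $2C_1\lambda_{k-1}$, and a point $\theta_0$ in it. By (4.2), all its elements satisfy $\max_{R(\theta_0)}|z(\theta)-z(\theta_0)|\le C\lambda_k$. Split the subset according to the family of Lemma 4.1, and then by Proposition 3.1(a). This produces at most $\exp\{C(D_k+J_k)\}$ pieces. By (4.1), each has diameter at most $2C_1\lambda_k$. Starting from a finite partition at a fixed level, we obtain

$$
H(2C_1\lambda_k)\le C\sum_{j\le k}(D_j+J_j)\le C(D_k+J_k).
$$

Outside the exceptional case $J_k\le CD_k$. Both upper bounds follow.

For the lower bounds, let $\Phi\ge0$ be a nonzero $C^\infty$ function supported in $[\frac14,\frac34]$. Put $\Phi_i(t)=\Phi(mt-i)$ for $0\le i<m$. For $h\in\{1,m\}$ and $\omega\in\{0,1\}^{m^r}$ define

$$
\theta_\omega(x)=\gamma m^{-q}\Big\{\sum_{i_1,\dots,i_r}\omega_{i_1\dots i_r}\prod_{j\le r}\Phi_{i_j}(x_j)\Big\}\prod_{j>r}\sum_{i<h}\Phi_i(x_j). \tag{A.3}
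$$

For a small constant $\gamma$ these functions lie in $\mathscr M$. They are $cm^{-q}$-separated, so $H(\varepsilon)\ge c\varepsilon^{-r/q}$.

In the exceptional case consider

$$
\theta(x)=\gamma m^{-q}\sum_i\Phi_i(x_1)\exp\{-(mx_2-y_i)^2\},\qquad y_i\in\{0,\dots,m-1\}.
$$

These $m^m$ functions lie in $\Theta_{q,d}$ and are $cm^{-q}$-separated. Let $g$ be continuous, with $g(t)=16m^2y_it$ for $i+\frac14\le mt\le i+\frac78$. Then

$$
\theta(x)=\Big\{\gamma m^{-q}\sum_i\Phi_i(x_1)e^{-y_i^2-g(x_1)}\Big\}\;e^{-m^2x_2^2}\;e^{g(x_1+x_2/(8m))} .
$$

So all of them belong to $\mathscr M$. □

**PROOF OF PROPOSITION 4.1.** Apply Proposition 3.1(b) to each family of Lemma 4.1, with $R=R(\theta_0)$, $z^0=z(\theta_0)$, and $2C_1\lambda$ in place of $\lambda$. Let $E$ be the set of cubes that meet $F$. The right inclusion follows from (4.2). The left inclusion follows from (4.1), with $C_2=C_1(1+6C_1)$. The count follows from $\#F\le\nu^d\#E$. □

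**PROOF OF LEMMA 5.1.** Let $Z_j$ be the statistic (5.1) for the $j$th test. We may assume that $A_j$ is nonempty, so that $\gamma_j:=c_1\Delta_j/4\le\frac12$.

Given $X_i=x\in A_j$, the $i$th summand ranges over an interval of length 2. By (A1), its mean is at least $c_1\Delta_j/2-c_2c_3\Delta_j=\gamma_j$. A variable $U$ with range of length 2 satisfies $Ee^{t(U-EU)}\le e^{t^2/2}$ [Hoeffding (1963)]. Since the sets are disjoint,

$$
E\exp\Big\{-\sum_j\gamma_jZ_j\Big\}\le\Big\{1-\sum_jP(X\in A_j)\big(1-e^{-\gamma_j^2/2}\big)\Big\}^n .
$$

Markov's inequality and (A3) complete the proof. □

**PROOF OF LEMMA 5.2.** Write $\theta^*=\pi_{k_2}\theta$. For $k\le k_2$ we have $\|\pi_k\theta^*-\theta\|_\infty\le2\lambda_k$. For large $M$, Lemma 5.1 bounds the probability of losing a given test in (i) by $n^{-2}e^{-2H(\lambda_k)}$. So (i) fails at a given level with probability at most $n^{-2}$.

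Let $k\le k_1$ and consider the tests on a cube $I$. Here $\|\pi_I\theta^*-\theta\|_I\le(3C_0+1)\lambda_k$. For large $M$, Lemma 5.1 applies, and by Lemma 2.1(c) each test set contains a cell.

The polynomials that Lemma 2.1(a) attaches to the elements of $\Theta_I$ are $C_0\lambda_k$-separated. Hence at most $(Cj)^C$ elements have $j\lambda_k\le\Delta<(j+1)\lambda_k$. For any set $E$ of cubes, summing over the choice of one opponent in each cube gives

$$
P[E\subset\mathscr R_k(\theta^*)]\le\Big\{\sum_{j\ge1}(Cj)^Ce^{-cj^2\sigma_k}\Big\}^{\#E}\le e^{-c_4\sigma_k\#E}.
$$

This holds for all large $\sigma^*$, with $c_4>0$ independent of $\sigma^*$. In particular, (ii) fails with probability at most $2^{k_0d}n^{-c_4\sigma^*}\le1/n$.

For (iii), take the family $\mathscr E$ of Proposition 4.1 with $\theta_0=\theta^*$. If $E\in\mathscr E$ has $t$ cubes, then

$$
P\big[\#\{E\cap\mathscr R_k(\theta^*)\}>\sigma_k^{-1/2}t+t_k\big]\le2^t\exp\{-c_4\sigma_k^{1/2}t-c_4\sigma_kt_k\}.
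$$

With $y=\sigma_k^{1/4}$, the number of such sets $E$ is at most $\exp\{C\sigma_k^{1/4}t+Ct_k\}$. For large $\sigma^*$, the product of the two bounds is at most $e^{-t}n^{-2}$. Sum over $t$ and over the $O(\log n)$ levels. Outside the resulting event, (iii) follows from the two inclusions of Proposition 4.1, provided that $2M\ge C_2$. □

**PROOF OF THEOREM 5.1.** (a) By Lemma 2.1(b) the loss is bounded. So the event that $\theta^*=\pi_{k_2}\theta$ is not acceptable contributes $O(1/n)$ to the risk. The same lemma gives

$$
\|(\theta^*-\theta)^{(s)}\|_\infty\le Cn^{-u/(2q+r)}\le C\delta_n .
$$

It remains to bound $h=\hat\theta_n-\theta^*$ when both functions are acceptable. Let $M'=\max\{2M,(M+3+C_0)/c_0\}$ and $\beta_k=2^{-kd}\#B_k(h,M')$.

By Lemma 2.1(c), each cube of $B_k(h,M')$ has a cell on which $|\pi_k\hat\theta_n-\pi_k\theta^*|>M\lambda_k$. These two functions cannot beat each other, so (i) gives

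$$
\beta_k\le\nu^d\{H(\lambda_k)+\log n\}/(n\lambda_k^2),\qquad k_0\le k\le k_2 .
$$

Suppose first that the case is not exceptional. By Theorem 4.1,

$$
\beta_k\le C\min\{1,2^{k(2q+r)}/n\},\qquad k\ge k_0, \tag{A.4}
$$

the bound being trivial for $k>k_2$.

If $I\in B_k(h,2M)$ and $M\ge6C_0$, then $\|\pi_I\hat\theta_n-\pi_I\theta^*\|_I\ge M\lambda_k$. So at least one of $\hat\theta_n,\theta^*$ is rejected on $I$. By (ii), $\beta_{k_0}=0$.

Fix an integer $l$ with $2^{lq}\ge M'$. Every cube of $B_k(h,1)$ contains a cube of $B_{k+l}(h,M')$. Applying (iii) to both functions gives

$$
\beta_k\le C\sigma_k^{-1/2}\beta_{k+l}+2^{1-kd}t_k,\qquad k_0\le k\le k_1. \tag{A.5}
$$

By Lemma 2.1(b), $|h^{(s)}|\le C2^{-ku}$ outside the cubes of $B_k(h,M')$. Taking $k=k_0$ settles the case $v=\infty$. For finite $v$, put $w=uv$. Then

$$
\|h^{(s)}\|_v^v\le CS,\qquad S=\sum_{k\ge k_0}2^{-kw}\beta_k<\infty .
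$$

The $v$th power of the weak norm is at most $C$ times the largest term of $S$.

If $w<2q+r$, then (A.4) gives $S\le C2^{-k_2w}\le C\delta_n^v$.

If $w=2q+r$, then every term is at most $C/n=C\delta_n^v$, and $S\le Cn^{-1}\log n$.

Let $w>2q+r$, so that $\delta_n^v\sim2^{-k_1(w+d-r)}$. Since $\sigma_k\ge2^{k_1-k}$ for $k\le k_1$, there is a constant $l'$ such that the coefficient of $\beta_{k+l}$ in (A.5) is at most $2^{-lw-1}$ for $k\le k_1-l'$. Use (A.5) for these levels and (A.4) for the others:

$$
S\le\frac S2+\frac Cn2^{k_1(2q+r-w)}+C\sum_{k=k_0}^{k_1}2^{-k(w+d-r)}e^{-\sigma_k^{1/4}}+C\sum_{k=k_0}^{k_1}2^{-k(w+d)}(J_k+\log n).
$$

The second term is $O(\delta_n^v)$, because $n\sim2^{k_1(2q+d)}$. So is the third, because $\sigma_k\ge2^{k_1-k}$. For the last term, note that $2^{k_1-k_0}\le C\log n$, and that $J_k+\log n\le(\log n)^C2^{k(r-1)}$ when $r\ge2$ or $K=0$. This term is therefore at most $(\log n)^C2^{-k_1}\delta_n^v=o(\delta_n^v)$. Hence $S\le C\delta_n^v$.

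In the exceptional case, (A.4) acquires a factor $(\log n)^{d+2}$, and the last term above is at most $(\log n)^C\delta_n^v$. The rest of the argument is unchanged.

(b) Two standard facts are used [Tsybakov (2009), Chapter 2]. The first is Fano's lemma. If $Q\ge16$ parameters are $2\delta$-separated, and the Kullback information between any two laws of the sample is at most $\frac14\log Q$, then the maximum risk is at least $\delta/2$. The second is the Varshamov–Gilbert bound. For $t\ge8$, there are at least $2^{t/8}$ points of $\{0,1\}^t$ at mutual Hamming distance at least $t/8$.

Apply the second fact to the functions (A.3), with $t=m^r$. The derivatives $\theta_\omega^{(s)}$ of the selected functions are separated in $L_v$ by

$$
c\gamma m^{-u}(h/m)^{(d-r)/v}.
$$

By (A3) and (A4), the Kullback informations are at most $C\gamma^2nm^{-2q}(h/m)^{d-r}$. For small $\gamma$, Fano's lemma applies with $h=m\sim n^{1/(2q+r)}$, and also with $h=1$ and $m\sim n^{1/(2q+d)}$. These two choices give the first two expressions for $\delta_n$.

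For $v=\infty$, use the $m^d$ functions $\gamma m^{-q}\prod_{j\le d}\Phi_{i_j}(x_j)$ with $m\sim(n/\log n)^{1/(2q+d)}$. Their derivatives are $c\gamma m^{-u}$-separated, and the Kullback informations are at most $C\gamma^2\log n$.

Finally, the weak norm at $v^*>1$ dominates a multiple of the $L_1$-norm, so the bound for $v=1$ applies to it. □
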